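# Minimax Regret for Multinomial Regression Bandits with an Unknown Choice Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multinomial regression bandit, the agent plays an action $x\in\mathbb R^d$ and the user answers with one of $K+1$ outcomes, each carrying a known revenue. The outcome probabilities are $g(\theta_*x)$ for an unknown $K\times d$ matrix $\theta_*$. Existing guarantees take the link $g$ to be the multinomial logit. We treat the case where $g$ is also unknown, $K\ge2$, and the decision set is arbitrary. If only the eigenvalues of the symmetric Jacobian of $g$ are bounded above and below, we show that the minimax regret on a fixed decision set is $\tilde\Theta\big((\sqrt d\,T)^{K/(K+1)}\big)$ once $T$ exceeds a polynomial in $d$. We also determine the powers of $d$ and $T$ for every Hölder smoothness. For adversarial decision sets we give a polynomial-time UCB algorithm with the optimal power of $T$. It never estimates $\theta_*$ or $g$. Its regret is $\tilde O(d\sqrt T)$ for every analytic link, including probit and nested logit. If the agent sees only the revenue, linear regret can last for a time exponential in $d$.

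## 1 Introduction

Amani and Thrampoulidis [2] introduced bandits in which one action can draw several reactions. A user who is shown an ad may open it, postpone it, block it or ignore it. They modeled the reaction by a multinomial logit (MNL) function of $K$ unknown linear indices, and proved a regret bound of order $\tilde O(dK\sqrt{\kappa T})$. They presented this as one instance of a semi-parametric multi-index model, and closed by asking about other such models.

The logit is a strong assumption. It forces a rise in one outcome's utility to draw proportionally from all other outcomes, although postponing an ad is presumably closer to opening it than blocking is. Probit, nested logit and mixed logit models allow such differences, but the agent seldom knows which model applies. For $K=1$, every increasing link ranks the actions in the same way. For $K\ge2$, the ranking depends on the link, so the link must be learned.

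We determine the cost of learning it. The approach rests on one observation. The relation $z=g(\theta x)$ is nonlinear in $(\theta,g)$, whereas the equivalent relation $\theta x-g^{-1}(z)=0$ is linear in $(\theta,g^{-1})$. The second form can be used because the observed outcome is an unbiased measurement of the whole vector $z$.

**Outline.** Section 2 develops the UCB algorithm. Section 3 determines the minimax regret. Section 4 discusses the role of the feedback. Complete proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|v\|_V=\sqrt{v^\top Vv}$. The simplex $\Delta=\{z\in\mathbb R^K:z\ge0,\ \sum_iz_i\le1\}$ has diameter $\sqrt2$. Constants $C,c>0$ may change from line to line. They depend only on $K$ and on the parameters $S,\kappa,L,s,H$ of Section 2.1. The symbols $\tilde O$ and $\tilde\Theta$ hide such constants and powers of $\log(dT)$. Since regret is at most $\sqrt2T$, upper bounds of this form may assume that $T$ exceeds a constant.

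### 1.1 Problem formulation

**Reward model.** Let $K\ge2$. At round $t$ the agent receives a finite set $\mathcal D_t\subset\mathbb R^d$, plays $x_t\in\mathcal D_t$, and observes $y_t\in\{0,\dots,K\}$. Let $m_t=e_{y_t}\in\mathbb R^K$ be the corresponding basis vector, with $e_0=0$. Given the past and $x_t$, the mean of $m_t$ is
$$z_*(x_t):=g(\theta_*x_t)\in\Delta .$$
Both $\theta_*\in\mathbb R^{K\times d}$ and $g$ are unknown. The revenue is $\rho^\top m_t$, where $\rho\ge0$ is known and scaled so that $\|\rho\|=1$.

The decision set is *fixed* if $\mathcal D_t=\mathcal D$ for all $t$. It is *adversarial* if $\mathcal D_t$ may depend arbitrarily on the past. No regret bound below depends on $|\mathcal D_t|$, so compact sets can be handled through $1/T$-nets.

**Goal.** The agent minimizes the expectation of
$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal D_t}\rho^\top z_*(x)-\rho^\top z_*(x_t)\Big).$$

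### 1.2 Contributions

Let $s\ge1$ be the Hölder smoothness of the link. The case $s=1$ requires only the norm and eigenvalue bounds used in [2]. Define
$$\mathfrak R_s(d,T):=d^{\frac{K-1}{2(K-1+2s)}}\,T^{\frac{K-1+s}{K-1+2s}}+\big(\sqrt d\,T\big)^{\frac K{K+s}} .$$

- On fixed decision sets, the minimax regret is $\tilde\Theta(\mathfrak R_s(d,T))$ for $T\ge\mathrm{poly}(d)$. A power of $d$ multiplies the nonparametric rate, so the costs of learning $\theta_*$ and $g$ do not simply add.
- On adversarial decision sets, the optimal exponent of $T$ is $\frac{K+s}{K+2s}$, which is strictly larger. One polynomial-time algorithm, Inverse-UCB, attains the optimal exponent in both settings.
- For every analytic link, Inverse-UCB has regret $\tilde O(d\sqrt T)$. This is the order in $d$ and $T$ previously obtained for the known logit link.
- If only the revenue is observed, the regret can be $\Omega(T)$ whenever $d\ge\log T$, even when the link is known.

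### 1.3 Related works

**Multinomial logit bandits.** The bound of [2] builds on Faury et al. [10]. Its dependence on $K$ and $\kappa$, and its computational cost, were improved by Zhang and Sugiyama [23], Lee, Yun and Jun [17], and Boudart, Gaillard and Rudi [4]. All of these use the logit likelihood.

**Bandits with unknown links.** Kang et al. [15] study one index, with actions drawn independently from a known density, and leave adversarial actions open. Further single-index results appear in [7, 19]. The closest multi-index work is by Dey, Danait, Bhore and Ghosh [8]. Their model has scalar rewards and $r$ indices. They obtain regret $T^{(r+1)/(r+2)}$ for coordinate-wise monotone links and $T^{2/3}$ for entirely monotone ones. They assume independent contexts with a bounded projected density, conditions that identify the index subspace, and known anchor coordinates. Our feedback differs from theirs, and we need no distributional or identifiability condition. We know of no earlier guarantee for an unknown multi-outcome link on arbitrary decision sets with polynomial dependence on $d$.

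**Techniques.** Inverting choice probabilities is classical in econometrics [3, 13], and Compiani [5] estimates the inverse by polynomials. Roth, Ullman and Wu [20] optimize over a follower's responses, with known coupling and a concave objective. The use of monotonicity to turn uncorrelated residuals into accurate predictions comes from the Isotron [14] and its calibration-based successors [12]. Our forecaster is a form of defensive forecasting [11, 21]. It solves an expected variational inequality by gradient steps [22], and its potential is the Gaussian mixture of [1]. Local polynomial bandits appear in [18], and querying where surviving models disagree goes back to [6]. The amplification of errors by $\sqrt d$ through nearly orthogonal actions is from [9, 16].

## 2 The Inverse-UCB Algorithm

We construct a bonus $w_t(x,z)$ that bounds $\|z_*(x)-z\|$ for every action $x$ and every *guess* $z$. A forecaster supplies the guesses, and the agent acts optimistically.

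### 2.1 The inverse link

**Assumption 1 (Boundedness).** All actions satisfy $\|x\|\le1$, and $\|\theta_*\|\le S$.

**Assumption 2 (Problem-dependent constants).** The link is a $C^1$ map from $\mathcal U=\{u\in\mathbb R^K:\|u\|\le S+1\}$ to $\Delta$. Its Jacobian $A(u)$ is symmetric and satisfies $\kappa^{-1}I\preceq A(u)\preceq LI$.

**Assumption 3 (Smoothness).** Let $s\ge1$ and $\ell=\lceil s\rceil-1$. The partial derivatives of $g$ of order at most $\ell$ have norm at most $H$. Those of order $\ell$ are $(s-\ell)$-Hölder with constant $H$.

The agent knows these constants. A *model* is a pair $(\theta,g)$ satisfying all three assumptions. For $s=1$, Assumption 3 follows from Assumption 2.

The main examples are additive random utility models. There the user picks the largest of $0,u_1+\xi_1,\dots,u_K+\xi_K$, and $g$ is the gradient of the expected maximum. Nondegenerate probit, nested logit, and logit with random intercepts of any law all give analytic links that satisfy the assumptions.

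Tile $\mathbb R^K$ by cubes $b$ of side $h\le\min\{1,1/(2\kappa\sqrt K)\}$, with centers $c_b$. For $z\in b$, let $\psi(z)\in\mathbb R^p$ list the monomials of degree at most $\ell$ in $(z-c_b)/h$.

**Lemma 1.** *The link extends to a bijection of $\mathbb R^K$ whose inverse $\omega$ satisfies, for all $u,z$,*
$$\langle u-\omega(z),\,g(u)-z\rangle\ge\frac{\|u-\omega(z)\|^2}{\kappa},\qquad \frac{\|g(u)-z\|}{2L}\le\|u-\omega(z)\|\le\kappa\|g(u)-z\|. \tag{1}$$
*Call a cube inner if $\|\omega(c_b)\|\le S+\frac12$. For each inner cube there is a matrix $U_b$ with*
$$\|U_b\|\le C,\qquad \|\omega(z)-U_b\psi(z)\|\le Ch^s\quad(z\in b). \tag{2}$$

The algorithm needs only the following consequence.

**Condition R.** The agent knows:

- a compact convex set $\mathcal Z\subseteq\Delta$ containing every $z_*(x)$, partitioned into $N$ cells, with $b(z)$ the cell of $z$;
- features $\phi(x,z)\in\mathbb R^D$ of norm at most $\Phi$;
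- the numbers $\Phi,\bar\kappa,\bar L\ge1$ and $\alpha\ge0$.

There are an unknown function $r=r(x,z)\in\mathbb R^K$ and unknown matrices $W_b$ with $\|W_b\|\le1$ such that, for all actions $x$ and all $z\in\mathcal Z$,
$$\langle r,z_*(x)-z\rangle\ge\frac{\|r\|^2}{\bar\kappa},\qquad\|z_*(x)-z\|\le\bar L\|r\|,\qquad\|r-W_{b(z)}\phi(x,z)\|\le\alpha. \tag{3}$$

**Lemma 2.** *For $T\ge C$, every model satisfies Condition R with $\mathcal Z=\Delta$ partitioned by the cubes, $\phi(x,z)=T\cdot(x,\psi(z))$, $\bar\kappa=2\kappa+1$, $\bar L=3L+1$, $N\le Ch^{-K}$ and $\alpha=Ch^s$.*

### 2.2 Forecasts

At each round the agent records a guess $z_t$ and sets $\phi_t=\phi(x_t,z_t)$. For a cell $b$, let $n_b$ count the past rounds $i$ with $z_i\in b$. Summing over these rounds, put
$$V_b=I+\sum_i\phi_i\phi_i^\top,\qquad Q_b=\sum_i(m_i-z_i)\phi_i^\top .$$
We choose the guesses so that $Q_b$ stays as small as if $m_i-z_i$ were pure noise. Define
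$$P(Q,V)=(\det V)^{-K/2}\exp\big(\tfrac18\operatorname{tr}(QV^{-1}Q^\top)\big),\qquad M_t=\frac1N\sum_bP(Q_b,V_b).$$
Writing $b=b(z)$, $\phi=\phi(x,z)$ and $V'=V_b+\phi\phi^\top$, let
$$G_t(x,z)=\frac{P(Q_b,V')}{4NM_t}\,Q_b(V')^{-1}\phi .$$
For an action $x$, start from any $z^1\in\mathcal Z$ and iterate
$$z^{k+1}=\Pi_{\mathcal Z}\big(z^k+G_t(x,z^k)/T\big), \tag{4}$$
where $\Pi$ denotes Euclidean projection. Let $\mu_{t,x}$ be uniform on the first $2T^2$ iterates. Finally, set
$$\lambda=\log(1+T\Phi^2),\qquad\gamma^2=4KD\lambda+8\log(eNT).$$

**Lemma 3.** *Suppose that each $z_t$ is drawn from $\mu_{t,x_t}$, independently of the outcome. With probability at least $1-1/T$, we have $\operatorname{tr}(Q_bV_b^{-1}Q_b^\top)\le\gamma^2$ for all cells and all rounds.*

### 2.3 Error bound

Let $\beta(n)=9\bar\kappa(\gamma+\bar L\alpha\sqrt n)$. With $b=b(z)$, define the bonus
$$w_t(x,z)=\min\Big\{\sqrt2,\ \bar L\alpha+\bar L\beta(n_b)\|\phi(x,z)\|_{V_b^{-1}}\Big\}.$$

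**Lemma 4 (Exploration bonus).** *Under Condition R, with probability at least $1-2/T$, we have $\|z_*(x)-z\|\le w_t(x,z)$ for all $t\le T$, all actions $x$ and all $z\in\mathcal Z$.*

The idea is as follows. By Lemma 3, the forecast errors are nearly uncorrelated with $W_b\phi_i$. By (3), that correlation is at least of order $\sum_i\|W_b\phi_i\|^2$. Hence $W_b$ nearly annihilates the past features, and so it nearly annihilates any feature that they span well. The regression target is zero, which is why no estimate of $W_b$ is needed.

**Algorithm 1 (Inverse-UCB).** For $t=1,\dots,T$:

1. Compute $\mu_{t,x}$ by (4) for each $x\in\mathcal D_t$.
2. Choose $x_t\in\arg\max_{x\in\mathcal D_t}\mathbb E_{z\sim\mu_{t,x}}[\rho^\top z+w_t(x,z)]$.
3. Draw $z_t\sim\mu_{t,x_t}$, play $x_t$, observe $m_t$, and update the cell $b(z_t)$.

Only visited cells need to be stored. With the features of Lemma 2, the number of real operations is polynomial in $T,D,K$ and $\max_t|\mathcal D_t|$.

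### 2.4 Regret bound of Inverse-UCB

**Theorem 1.** *Under Condition R, for $T\ge2$ and adversarial decision sets,*
$$\mathbb ER_T\le30\,\bar\kappa\bar L\sqrt{D\lambda}\,\big(\gamma\sqrt{NT}+\bar L\alpha T\big).$$

**Corollary 1.** *Under Assumptions 1–3, suitably tuned Inverse-UCB has the following guarantees.*

*(a) On adversarial decision sets, $\mathbb ER_T=\tilde O\big(d^{\frac12+\frac s{K+2s}}\,T^{\frac{K+s}{K+2s}}\big)$.*

*(b) On a fixed decision set, $\mathbb ER_T=\tilde O\big(d^2\,T^{\frac{K-1+s}{K-1+2s}}\big)$.*

*(c) If $g$ is real analytic, then $\mathbb ER_T\le C_g\,d\sqrt T\log^{2K}T$ on adversarial decision sets. The constant $C_g$ may depend on $g$, but not on $d$ or $T$. The tuning uses only $d,K,T,\kappa,L$.*

**Remark 1.** The proof of Theorem 1 uses only $\|\rho\|\le1$. The revenue vector may therefore depend on the round and on the action, as it does in pricing. Moreover, if Condition R holds with one cell and $\alpha=0$, the bound is $\tilde O(\bar\kappa\bar LD\sqrt{KT})$, with no hidden dependence on $K$.

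## 3 Minimax Regret

### 3.1 Elimination with random audits

Obtaining the exact power of $d$ requires measurements at two accuracies. To *measure $x$ at accuracy $a$*, play it $\lceil K\log(2KT^2)/(2a^2)\rceil$ times and average the outcome vectors. By Hoeffding's inequality, the average $\bar z$ is within $a$ of $z_*(x)$ with probability at least $1-T^{-2}$.

The algorithm keeps a set $\mathcal V$ of models. Each measurement removes the models with $\|g(\theta x)-\bar z\|>a$.

**Algorithm 2 (Audited elimination).** Let $\Lambda=\log(dT)$, $q=d^{-1-K/2}$ and $\mathcal A=\mathcal D$. For $\varepsilon=1,\frac12,\frac14,\dots$, as long as $\varepsilon\ge1/T$, run the following phase.

1. Set $\tau=\varepsilon/\Lambda^2$, $\eta=\tau/\sqrt d$ and $h=\eta^{1/s}$. Reset $\mathcal V$ to all models, and set $j=0$.
2. While two models in $\mathcal V$ predict vectors more than $\varepsilon$ apart at some action of $\mathcal A$:
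   - Increase $j$ and call that action $x_j$. Measure it at accuracy $\tau$, obtaining $\hat z_j$.
   - With probability $q$, *audit* $j$. That is, measure at accuracy $\eta$ every $x_k$ with $k\le j$ and $\|\hat z_k-\hat z_j\|\le\sqrt Kh+4\tau$, unless this has already been done in the phase.
3. Pick a model in $\mathcal V$. Remove from $\mathcal A$ the actions whose predicted revenue is more than $2\varepsilon$ below the best in $\mathcal A$.

The algorithm stops after $T$ plays. If the phases end earlier or $\mathcal V$ becomes empty, it plays any action of $\mathcal A$ for the remaining rounds.

**Theorem 2.** *Under Assumptions 1–3, on every fixed decision set, Algorithm 2 satisfies*
$$\mathbb ER_T=\tilde O\big(\mathfrak R_s(d,T)+d^{(K+6)/4}\sqrt T\big).$$

**Proof sketch.** The response vectors of the surviving actions lie in a thin slab, which meets few cubes. Once a cube holds enough of these vectors, a linear combination cancels the unknown polynomial in (2). What remains is a constraint $\theta v\approx0$ on the parameter alone. Only $\tilde O(d)$ such constraints can be new. Each must be measured $\sqrt d$ times more accurately than the target, and random audits find them without paying for that accuracy on every action.

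### 3.2 Lower bounds

**Theorem 3.** *Suppose that the logit link satisfies Assumptions 2–3 with constants strictly smaller than $\kappa,L,H$. Let $d>K$ and $T\ge d^K$. The following hold for every $\rho$.*

*(a) There is a fixed decision set on which every algorithm has $\mathbb ER_T\ge c\,\mathfrak R_s(d/\log T,\,T)$ for some model.*

*(b) There is a deterministic sequence of two-action decision sets on which every algorithm has $\mathbb ER_T\ge c\,T^{\frac{K+s}{K+2s}}$ for some model.*

*(c) If $s\ge K$, the links in (a) and (b) come from additive random utility models.*

In (a), we change $\theta$ so that one action improves by about $\varepsilon$. The indices of all other actions then move by about $\varepsilon/\sqrt d$. A small change of the link cancels these side effects exactly, so the improved action can be found only by playing it.

For $K\ge2$, the exponent of $T$ in $\mathfrak R_s$ exceeds $\frac12$. Theorems 2 and 3 therefore give our main result.

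**Corollary 2 (Minimax regret).** *Under the hypothesis of Theorem 3, for $T\ge d^C$, the minimax regret on the worst fixed decision set is $\tilde\Theta(\mathfrak R_s(d,T))$. In particular, under Assumptions 1–2 alone it is*
$$\tilde\Theta\Big(\big(\sqrt d\,T\big)^{K/(K+1)}\Big).$$

## 4 Discussion on the Feedback and the Constants

Both algorithms use the identities of outcomes that earn nothing. This is necessary.

**Theorem 4.** *Let $\rho=e_1$ and $s\ge1$, and suppose that the agent observes only $\rho^\top m_t$. There are constants $S,\kappa,L,H$ with the following property. For all $d\ge2$ and $T$, there are a fixed decision set and a link, both known to the agent, such that every algorithm has*
$$\mathbb ER_T\ge c\,T^{1-\frac{2s}{d-1+4s}}$$
*for some $\theta_*$. In particular, the regret is linear when $d\ge\log T$.*

Thus, being able to tell a postponed ad from an ignored one changes the dependence on $d$ from exponential to polynomial.

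The results have several limits. The hidden constants can be exponential in $K$, and $\kappa$ multiplies the leading terms. Algorithm 2 is not claimed to be computationally efficient. On adversarial decision sets we determine the power of $T$ but not that of $d$.

## 5 Conclusion

Multinomial regression bandits remain learnable on arbitrary decision sets without the logit assumption. We determined the minimax regret on fixed sets in both $d$ and $T$, and the optimal exponent of $T$ on adversarial sets. An unknown analytic link still permits regret $\tilde O(d\sqrt T)$. The optimal dependence on $\kappa$, and the minimax rate for random utility links with $s<K$, remain open.

## Appendix A. Proofs of Theorem 1 and Corollary 1

### A.1 Necessary lemmas

**Proof of Lemma 1.** The map $F(u)=Lu-g(u)$ is $(L-1/\kappa)$-Lipschitz on $\mathcal U$. Extend the link by $g(u)=Lu-F(\Pi_{\mathcal U}u)$. The extension is $2L$-Lipschitz and satisfies
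$$\langle g(u)-g(v),u-v\rangle\ge\|u-v\|^2/\kappa .$$
It is a bijection because $u\mapsto(z+F(\Pi_{\mathcal U}u))/L$ is a contraction for every $z$. Taking $v=\omega(z)$ and using Cauchy–Schwarz gives (1). In particular, $\omega$ is $\kappa$-Lipschitz.

Every $z\in b$ has $\|z-c_b\|\le1/(4\kappa)$. On an inner cube we thus have $\|\omega\|\le S+\frac34$, so $\omega$ inverts the original link there.

For $s=1$, (2) follows from the Lipschitz bound. For $s>1$, the inverse function theorem gives $\nabla\omega=A(\omega)^{-1}$. By induction, each derivative of $\omega$ of order $1\le k\le\ell$ is a polynomial in the entries of $A(\omega)^{-1}$ and in the derivatives of $g$ of order at most $k$, evaluated at $\omega$. These factors are bounded and $(s-\ell)$-Hölder with constant $C$. Taylor's theorem at $c_b$ gives (2). ∎

**Proof of Lemma 2.** On an inner cube take $r=\theta_*x-\omega(z)$, and apply (1) and (2).

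On any other cube take $r=\theta_*x-\omega(c_b)$. Then $\|r\|\ge\frac12$, so $\|z-c_b\|\le\|r\|/(2\kappa)$. Applying (1) at $c_b$ and using $\kappa L\ge1$ gives
$$\langle r,z_*(x)-z\rangle\ge\frac{\|r\|^2}{2\kappa},\qquad\|z_*(x)-z\|\le3L\|r\| .$$
Here let $U_b\psi$ be the constant $\omega(c_b)$, whose norm is at most $\kappa\|c_b-g(0)\|\le C$.

In both cases $W_b=[\theta_*,-U_b]/T$ satisfies (3), and $\|W_b\|\le1$ for $T\ge C$. ∎

**Proof of Lemma 3.** Gaussian integration over $W\in\mathbb R^{K\times D}$ gives
$$P(Q,V)=(2/\pi)^{KD/2}\int\exp\big(\langle W,Q\rangle-2\operatorname{tr}(WVW^\top)\big)\,dW,$$
and the normalized integrand has mean $QV^{-1}/4$.

Put $v=W\phi_t$ and $f=m_t-z_t$. The update at round $t$ multiplies the integrand of the cell $b(z_t)$ by $\exp(v^\top f-2\|v\|^2)$. We have $(v^\top f)^2\le2\|v\|^2$, and $e^a\le a+e^{a^2}$ for all real $a$. Hence
$$\exp(v^\top f-2\|v\|^2)\le1+f^\top v\,e^{-2\|v\|^2}.$$
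Integrating $ve^{-2\|v\|^2}$ against the old integrand gives $\frac14P(Q_b,V')Q_b(V')^{-1}\phi_t$. Therefore
$$M_{t+1}\le M_t\big(1+G_t(x_t,z_t)^\top(m_t-z_t)\big).$$
Since $\|v\|e^{-2\|v\|^2}\le1$, the same integral shows that $\|G_t(x,z)\|\le P(Q_b,V_b)/(NM_t)\le1$ everywhere.

For any $z'\in\mathcal Z$, the iteration (4) satisfies
$$\|z^{k+1}-z'\|^2\le\|z^k-z'\|^2-\tfrac2TG_t(x,z^k)^\top(z'-z^k)+T^{-2}.$$
Summing over $k\le2T^2$ gives $\mathbb E_{z\sim\mu_{t,x}}[G_t(x,z)^\top(z'-z)]\le1/T$. Take $x=x_t$ and $z'=z_*(x_t)$. It follows that $(1+1/T)^{1-t}M_t$ is a nonnegative supermartingale starting at 1.

By Ville's inequality, $M_t\le eT$ for all $t\le T$ with probability at least $1-1/T$. On this event $P(Q_b,V_b)\le eNT$ for every cell. The claim follows from $\log\det V_b\le D\lambda$. ∎

**Proof of Lemma 4.** Fix a cell $b$. Sums below run over its past rounds. Put
$$v_i=W_b\phi_i,\qquad E=\sum_i\|v_i\|^2,\qquad \xi_i=m_i-z_*(x_i).$$
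Given the past, $x_i$ and $z_i$, the variable $v_i^\top\xi_i$ is centered and has range at most $\sqrt2\|v_i\|$. By Hoeffding's lemma,
$$\exp\Big(-\frac1{2\bar\kappa}\sum_iv_i^\top\xi_i-\frac E{16\bar\kappa^2}\Big)$$
is a supermartingale. So, with probability at least $1-1/T$, for all cells and rounds,
$$-\sum_iv_i^\top\xi_i\le\frac E{8\bar\kappa}+2\bar\kappa\log(NT)\le\frac E{8\bar\kappa}+\frac{\bar\kappa\gamma^2}4 .$$
Work on this event and on that of Lemma 3.

Write $r_i=r(x_i,z_i)$. By (3) and $\|r_i\|^2\ge\frac12\|v_i\|^2-\alpha^2$,
$$v_i^\top(z_*(x_i)-z_i)\ge\frac{\|r_i\|^2}{\bar\kappa}-\alpha\bar L\|r_i\|\ge\frac{\|r_i\|^2}{2\bar\kappa}-\frac{\bar\kappa\bar L^2\alpha^2}2\ge\frac{\|v_i\|^2}{4\bar\kappa}-\bar\kappa\bar L^2\alpha^2 .$$
The left sides sum to $\langle W_b,Q_b\rangle-\sum_iv_i^\top\xi_i$. Since $\|W_bV_b^{1/2}\|^2\le1+E$, Lemma 3 gives
$$\langle W_b,Q_b\rangle\le\gamma\sqrt{1+E}\le\frac{1+E}{16\bar\kappa}+4\bar\kappa\gamma^2 .$$
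Combining the last three displays,
$$1+E\le2+68\bar\kappa^2\gamma^2+16\bar\kappa^2\bar L^2\alpha^2n_b\le\beta(n_b)^2 .$$
Thus $\|W_b\phi\|\le\beta(n_b)\|\phi\|_{V_b^{-1}}$ for every $\phi$. The last two parts of (3) finish the proof. ∎

### A.2 Completing the proof of Theorem 1

Write $w_t=w_t(x_t,z_t)$. On the event of Lemma 4, the score of an action $x$ lies between $\rho^\top z_*(x)$ and $\rho^\top z_*(x)+2\mathbb E_{\mu_{t,x}}w_t(x,\cdot)$. The regret at round $t$ is then at most $2\mathbb E_{\mu_{t,x_t}}w_t(x_t,\cdot)$. Hence
$$\mathbb ER_T\le2\sqrt2+2\,\mathbb E\sum_tw_t. \tag{5}$$

Let $n_b$ and $V_b$ now denote final values. The elliptical potential lemma [1, Lemma 11] bounds the sum of $\min\{1,\|\phi_t\|^2_{V^{-1}}\}$ over the rounds of a cell, with $V$ its current matrix, by $2\log\det V_b\le2D\lambda$. Since $\bar L\beta\ge\sqrt2$, Cauchy–Schwarz gives
$$\sum_{t:z_t\in b}w_t\le\bar L\alpha n_b+\bar L\beta(n_b)\sqrt{2D\lambda n_b}. \tag{6}$$
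Sum over the cells, use $\sum_b\sqrt{n_b}\le\sqrt{NT}$, and substitute into (5). ∎

### A.3 Proof of Corollary 1

**(a)** We may assume $T\ge d$. Lemma 2 and Theorem 1 give $\tilde O(d\sqrt{Th^{-K}}+\sqrt d\,Th^s)$. Choose $h=c(d/T)^{1/(K+2s)}$.

**(b)** Let $f_*$ be the optimal revenue. Put $\delta(z)=|\rho^\top z-f_*|$ and $\delta_b=\inf_{z\in b}\delta(z)$. On the event of Lemma 4, $\delta(z_t)$ is at most $w_t$ plus the regret at round $t$. So $\mathbb E\sum_t\delta(z_t)\le3\,\mathbb E\sum_tw_t+C$, that is,
$$\mathbb E\sum_tw_t\le\mathbb E\sum_t\big(4w_t-\delta(z_t)\big)+C .$$
By (6), there are $B=\tilde O(d)$ and $\varepsilon=\tilde\Theta(\sqrt d\,h^s)$ such that cell $b$ contributes at most
$$B\sqrt{n_b}+(\varepsilon-\delta_b)n_b\le2\varepsilon n_b+\frac{B^2}{4(\varepsilon+\delta_b)}.$$
For each integer $0\le k\le C/h$, at most $Ch^{1-K}$ cells have $\delta_b\in[kh,(k+1)h)$. The total is therefore
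$$\tilde O\big(\sqrt d\,Th^s+d^2h^{1-K-s}+d^2h^{-K}\big).$$
Choose $h=cT^{-1/(K-1+2s)}$, and use $s\ge1$ and (5).

**(c)** The inverse link is analytic near the compact set $g(\{\|u\|\le S+\frac34\})$. On that set, $\|\partial^a\omega\|\le C_g^{|a|+1}a!$ for all multi-indices $a$.

Use cubes of side $h=1/\log T$ and monomials of degree at most $\ell=\lceil\log T\rceil$. For large $T$, the Taylor error on an inner cube is at most $C_g(C_gKh)^{\ell+1}\le1/T$, and $\|U_b\|\le C_g\sqrt p$. The proof of Lemma 2 then gives Condition R with $\alpha=1/T$ and $N,p=O(\log^KT)$. Theorem 1 yields $O(d\sqrt T\log^{3K/2+1}T)$, and $3K/2+1\le2K$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Necessary lemmas

Say that $w$ is *$\eta$-spanned* by $w_1,\dots,w_n$ if $w=\sum_ka_kw_k+\eta f$ with $\|a\|^2+\|f\|^2\le1$.

**Lemma 5.** *Let $w_1,\dots,w_n\in\mathbb R^m$ have norm at most $B$. If none is $\eta$-spanned by its predecessors, then $n\le Cm\log(2+B/\eta)$.*

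*Proof.* Let $V_i=\eta^2I+\sum_{k<i}w_kw_k^\top$. The choices $a_k=w_k^\top V_i^{-1}w_i$ and $f=\eta V_i^{-1}w_i$ represent $w_i$, and $\|a\|^2+\|f\|^2=\|w_i\|^2_{V_i^{-1}}$. This quantity must exceed 1, so the determinant more than doubles at each step. Bounding the determinant through the trace gives $2^{n/m}\le1+(n/m)B^2/\eta^2$, which implies the claim. ∎

**Coupling.** When $x_j$ is selected, draw three independent objects: its coarse average $\hat z_j$, its fine average $\tilde z_j$, and its audit coin. The fine average is revealed only if an audit requests it. This does not change the law of the run.

Call an index *regular* if it is selected within the horizon, and both averages meet their accuracies for it and for all earlier indices, including those of earlier phases. At most $T$ indices are selected, so all of them are regular with probability at least $1-2/T$. Below we count only regular indices.

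While the averages are accurate, the true model stays in $\mathcal V$. The model picked in Step 3 is then $\varepsilon$-accurate on $\mathcal A$. So an optimal action survives, and every survivor has gap at most $4\varepsilon$. Actions played in phase $\varepsilon$ therefore have gap at most $8\varepsilon$.

**Collisions.** Fix a phase. For large $T$, both $\tau$ and $h$ are smaller than any required constant, and $\log(1/\eta)\le3\Lambda$.

Classify the indices in order. Let $I_j$ be the set of basic indices $k<j$ for which $\tilde z_k$ lies in the same cube as $\tilde z_j$. Call $j$ a *collision* if $\psi(\tilde z_j)$ is $\eta$-spanned by $(\psi(\tilde z_k))_{k\in I_j}$, and *basic* otherwise. By Lemma 5, each cube has at most $C\Lambda$ basic indices.

For a collision $j$, fix a representation and define $v_j$ by
$$\psi(\tilde z_j)=\sum_{k\in I_j}a_{jk}\psi(\tilde z_k)+\eta f_j,\qquad v_j=x_j-\sum_{k\in I_j}a_{jk}x_k .$$
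Both $\sum_k|a_{jk}|$ and $\|v_j\|$ are at most $C\sqrt\Lambda$. The set $I_j$ is nonempty, because $\psi$ has a coordinate equal to 1 and $\eta<1$.

**Lemma 6.** *In each phase, at most $Cd\Lambda$ collisions are audited.*

*Proof.* We show by induction that, for each collision $j$, the vector $v_j$ is not $\eta$-spanned by the vectors $v_i$ of the earlier audited collisions. Lemma 5 then gives the claim. By the induction hypothesis, there are at most $Cd\Lambda$ such earlier $i$.

Take any $(\theta,g)\in\mathcal V$ at the moment $x_j$ is selected. Let $\omega$ be its inverse link, and put $r_k=\theta x_k-\omega(\tilde z_k)$. For $k<j$, the coarse measurement gives $\|g(\theta x_k)-\tilde z_k\|\le3\tau$. By (1), $\|r_k\|\le3\kappa\tau$. In particular, the cube of $\tilde z_k$ is inner for this model, because $\|\omega(c_b)\|\le S+3\kappa\tau+\frac14$.

Every collision $i\le j$ shares its cube with such a $k$. So (2) and $h^s=\eta$ give
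$$\Big\|\theta v_i-r_i+\sum_{k\in I_i}a_{ik}r_k\Big\|=\Big\|\omega(\tilde z_i)-\sum_{k\in I_i}a_{ik}\omega(\tilde z_k)\Big\|\le C\sqrt\Lambda\,\eta. \tag{7}$$

Let $i<j$ be an audited collision. Each $k\in I_i\cup\{i\}$ has $\|\hat z_k-\hat z_i\|\le\sqrt Kh+4\tau$, so it has been measured at accuracy $\eta$. Thus $\|r_k\|\le\kappa\eta$, and (7) gives $\|\theta v_i\|\le C\sqrt\Lambda\,\eta$.

Suppose that these vectors $\eta$-span $v_j$. By Cauchy–Schwarz,
$$\|\theta v_j\|\le C\sqrt{d\Lambda}\,\sqrt\Lambda\,\eta+S\eta\le C\Lambda\tau .$$
Now (7) with $i=j$ gives $\|r_j\|\le C\Lambda\tau$. By (1), for large $T$,
$$\|g(\theta x_j)-\tilde z_j\|\le C\Lambda\tau\le\varepsilon/2 .$$
This holds for every model in $\mathcal V$, which contradicts the selection of $x_j$. ∎

### B.2 Completing the proof of Theorem 2

In phase $\varepsilon$, every $\tilde z_j$ lies in the slab $\{z\in\Delta:|\rho^\top z-f_*|\le9\varepsilon\}$. By comparing volumes, this slab meets at most $N_\varepsilon=C(\varepsilon+h)h^{-K}$ cubes. So there are at most $C\Lambda N_\varepsilon$ basic indices.

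Whether an index is a regular collision is determined before its coin is tossed. The expected number of audited collisions is therefore $q$ times the expected number of collisions. By Lemma 6, the latter is at most $Cd\Lambda/q$. The expected number $J$ of indices thus satisfies
$$J\le C\Lambda(N_\varepsilon+d/q),$$
and the expected number of audits is $qJ$.

An audit of $j$ touches only indices with $\|\tilde z_k-\tilde z_j\|\le\sqrt Kh+8\tau$. Since $h\ge\eta=\tau/\sqrt d$, these lie in at most $Cd^{K/2}$ cubes. So an audit measures at most $C\Lambda d^{K/2}$ basic indices. Each collision is finely measured at most once in the phase. The expected number of fine measurements is therefore
$$\tilde O\big(qJd^{K/2}+d/q\big)=\tilde O(J/d+d/q).$$

A coarse measurement takes $\tilde O(\varepsilon^{-2})$ plays, and a fine one takes $\tilde O(d\varepsilon^{-2})$. Each play costs at most $8\varepsilon$. The phase thus contributes
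$$\tilde O\Big(\frac{N_\varepsilon+d^2/q}\varepsilon\Big)=\tilde O\Big(\frac1\varepsilon\Big(\frac{\sqrt d}\varepsilon\Big)^{\frac{K-1}s}+\Big(\frac{\sqrt d}\varepsilon\Big)^{\frac Ks}+\frac{d^{3+K/2}}\varepsilon\Big). \tag{8}$$

Define $\varepsilon_*$ by $T\varepsilon_*=\mathfrak R_s(d,T)+d^{(K+6)/4}\sqrt T$. If $\varepsilon_*>1$, the theorem is trivial. Otherwise, for $\varepsilon\ge\varepsilon_*$, each of the three terms in (8) is at most $T\varepsilon_*$, and there are $O(\log T)$ such phases. All later plays have gap at most $8\varepsilon_*$. The event that some index is irregular contributes at most $2\sqrt2$. ∎

## Appendix C. Proofs of Theorems 3 and 4

### C.1 Necessary lemmas

Let $g_0$ map $\mathcal U$ into the interior of $\Delta$ and satisfy Assumptions 2–3 with strictly smaller constants. Fix a smooth function $\chi$ that is supported in the open unit ball and equals 1 on the ball of radius $\frac12$.

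**Lemma 7.** *There is a constant $\zeta\in(0,L/2]$ with the following property. Let $h\le1$, let the points $u_k\in\mathcal U$ be at least $2h$ apart, and let $\|b_k\|\le\zeta h^s$. Put*
$$\varphi(u)=\sum_k\chi\Big(\frac{u-u_k}h\Big)\,b_k^\top(u-u_k),\qquad g=g_0+\nabla\varphi .$$
*Then $g$ satisfies Assumptions 2–3, and all its outcome probabilities are at least $c$. It equals $g_0+b_k$ within distance $h/2$ of $u_k$. It equals $g_0$ at distance at least $h$ from all centers.*

*Proof.* The supports are disjoint. So for each fixed $i$, the derivatives of $\nabla\varphi$ of order $i$ are bounded by $C\zeta h^{s-i}$. A derivative of order $\ell$ therefore changes between $u$ and $v$ by at most
$$C\zeta\min\{h^{s-\ell},\,h^{s-\ell-1}\|u-v\|\}\le C\zeta\|u-v\|^{s-\ell}.$$
Since $s\ge1$, the Jacobian changes by a symmetric matrix of norm at most $C\zeta$. Take $\zeta$ small. The last two claims follow from the choice of $\chi$. ∎

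When all probabilities are at least $c$, the Kullback–Leibler divergence between outcome laws with means $z$ and $z'$ is at most $C\|z-z'\|^2$.

**Lemma 8.** *Consider $N\ge2$ actions and environments $0,1,\dots,N$. Suppose that the feedback in environment $j\ge1$ differs from that in environment $0$ only at action $j$, where the divergence from $0$ to $j$ is at most $N/(8T)$. Suppose also that all other actions have gap at least $\delta$ in environment $j$. Then every algorithm has regret at least $\delta T/4$ in some environment $j\ge1$.*

*Proof.* In environment 0, some action $j$ is played at most $T/N$ times in expectation. By the chain rule, the divergence between the two laws of the history is at most $\frac18$. By Pinsker's inequality, their total variation distance is at most $\frac14$. So in environment $j$, action $j$ is played at most $T/2+T/4$ times in expectation. ∎

### C.2 Completing the proof of Theorem 3

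Let $g_0$ be the logit link. Put $z^0=g_0(0)$, $\sigma=S/(2\sqrt K)$, $c_0=\sigma/(2\kappa)$ and $\theta_0=[\sigma I,0]$. By (1), every $z$ within $c_0$ of $z^0$ equals $g_0(u)$ for some $u$ with $\|u\|\le\sigma/2$.

**(a)** Set $\nu=\min\{1,\sqrt{4\log T/(d-K)}\}$. For a small constant $c_1$, define
$$\varepsilon=c_1\max\Big\{(\nu^{1-K}T^{-s})^{\frac1{K-1+2s}},\ (\nu^{-K}T^{-s})^{\frac1{K+s}}\Big\},\qquad h=(L\nu\varepsilon/\zeta)^{1/s}.$$
Since $T\ge d^K$, we have $\varepsilon\le c_1$. So both $\varepsilon$ and $h$ are small.

*The actions.* The slab $\{z:\|z-z^0\|\le c_0,\ |\rho^\top(z-z^0)|\le\varepsilon/(4\kappa)\}$ contains a grid of at least $ch^{1-K}(1+\varepsilon/h)$ points with spacing $L(2+2\kappa L)h$. Keep all of them, or $T$ of them if there are more, and call them $z_1,\dots,z_N$. The points $u_k=g_0^{-1}(z_k)$ are at least $(2+2\kappa L)h$ apart.

Hoeffding's inequality and a union bound, applied to normalized random sign vectors, give unit vectors $a_1,\dots,a_N\in\mathbb R^{d-K}$ with $|a_j^\top a_k|\le\nu$ for $j\ne k$. The actions are $x_k=(u_k/\sigma,\,a_k/2)$. Environment 0 is $(\theta_0,g_0)$, in which $x_k$ has mean $z_k$.

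*The alternatives.* In environment $j$, take $\theta_j=[\sigma I,\,2\varepsilon\rho a_j^\top]$. Its norm is at most $S$, and
$$\theta_jx_k=u_k+\varepsilon(a_j^\top a_k)\rho .$$
Define $g_j$ by Lemma 7, with $b_j=0$ and $b_k=z_k-g_0(\theta_jx_k)$ for $k\ne j$. This is allowed because $\|b_k\|\le L\nu\varepsilon=\zeta h^s$. For $k\ne j$ we have $\|\theta_jx_k-u_k\|\le\nu\varepsilon\le h/2$. Hence $g_j(\theta_jx_k)=z_k$ exactly.

The remaining point $u'=\theta_jx_j=u_j+\varepsilon\rho$ satisfies, for every $k$,
$$\rho^\top g_0(u')\ge\rho^\top z_j+\frac\varepsilon\kappa\ge\rho^\top z_k+\frac\varepsilon{2\kappa}.$$
For $k\ne j$ it follows that
$$\|u'-u_k\|\ge\max\Big\{\frac\varepsilon{2\kappa L},\ (2+2\kappa L)h-\varepsilon\Big\}\ge h .$$
Thus $g_j(u')=g_0(u')$. All other actions have gap at least $\varepsilon/(2\kappa)$, and the divergence at $x_j$ is at most $C\varepsilon^2$.

*The bound.* We have
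$$N\ge\min\Big\{T,\ c(\nu\varepsilon)^{-(K-1)/s}+c\,\varepsilon(\nu\varepsilon)^{-K/s}\Big\}.$$
The two expressions in the definition of $\varepsilon$ solve $T\varepsilon^2=(\nu\varepsilon)^{-(K-1)/s}$ and $T\varepsilon^2=\varepsilon(\nu\varepsilon)^{-K/s}$, respectively. So for small $c_1$, we have $N\ge2$ and $8CT\varepsilon^2\le N$. Lemma 8 gives regret at least $T\varepsilon/(8\kappa)\ge c\,\mathfrak R_s(\nu^{-2},T)$. Finally, $\nu^{-2}\ge cd/\log T$.

**(b)** Keep $\theta_0$, and let $h=c_1T^{-1/(K+2s)}$. Choose $N\ge ch^{-K}$ points $z_k$ within $c_0/8$ of $z^0$ that are at least $2Lh$ apart. Since $K\ge2$, there is $v\perp\rho$ with $\|v\|=c_0/2$. Put
$$u_k=g_0^{-1}(z_k),\quad u_k'=g_0^{-1}(z_k+v),\quad x_k=(u_k/\sigma,0),\quad x_k'=(u_k'/\sigma,0).$$
Apply Lemma 7 with centers $u_k$ and $b_k=\pm\zeta h^s\rho$, using independent uniform signs. Each $u_k'$ is at distance at least $c_0/(4L)\ge h$ from all centers. So the $k$-th sign decides which of $x_k,x_k'$ is better, and the gap is $\zeta h^s$.

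Offer the pairs $\{x_k,x_k'\}$ cyclically, so that pair $k$ appears $n_k\le T/N+1$ times. The laws of the history under two sign vectors differing only at $k$ have divergence at most $Cn_kh^{2s}\le\frac12$. Their total variation distance is then at most $\frac12$. On average over the signs, pair $k$ therefore causes at least $n_k/4$ mistakes. Some sign vector gives regret at least $\zeta h^sT/4$.

**(c)** The logit link is generated by noise with distribution function $F_0(v)=(1+\sum_ie^{-v_i})^{-1}$, which has a positive continuous density. Put
$$F(v)=F_0(v)-\mathbf 1^\top(\nabla\varphi)(-v).$$
The perturbation is smooth and supported in a fixed compact set. Its mixed derivative $\partial_1\cdots\partial_K$ is at most $C\zeta h^{s-K}\le C\zeta$ in absolute value. For small $\zeta$, the function $F$ is therefore a distribution function with a positive density. For $\xi\sim F$,
$$\mathbb E\max\{0,u_1+\xi_1,\dots,u_K+\xi_K\}=\int_0^\infty\big(1-F(t\mathbf 1-u)\big)\,dt=\log\Big(1+\sum_ie^{u_i}\Big)+\varphi(u).$$
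Differentiating in $u$ shows that the choice probabilities are $g_0+\nabla\varphi$. ∎

### C.3 Proof of Theorem 4

Take $S=1$ and $g_0(u)=\frac{\mathbf 1}{K+1}+\frac u{4K(K+1)}$. Choose $\kappa,L,H$ so that Lemma 7 applies. Let $r=\frac12T^{-1/(d-1+4s)}$ and $h=r^2/2$. Define $g$ by Lemma 7, with the single center $e_2$ and the vector $\zeta h^se_1$.

The unit ball of $\mathbb R^{d-1}$ contains $N\ge r^{1-d}\ge2$ points that are $r$-separated. Lift them to a hemisphere to obtain $r$-separated unit vectors $a_1,\dots,a_N\in\mathbb R^d$. These are the actions.

Environment 0 has $\theta=0$, and environment $j$ has $\theta_j=e_2a_j^\top$. For $k\ne j$,
$$\|\theta_ja_k-e_2\|=1-a_j^\top a_k\ge h .$$
So the revenue of $a_k$ is Bernoulli with mean $1/(K+1)$, as in environment 0. The mean revenue of $a_j$ is larger by $\zeta h^s$.

The divergence at $a_j$ is at most $C\zeta^2r^{4s}$. Since $Tr^{d-1+4s}\le1$, this is at most $N/(8T)$ for small $\zeta$. Lemma 8 gives regret at least $\zeta h^sT/4=c\,T^{1-2s/(d-1+4s)}$. ∎
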